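# Learning Typical Balls of Small Radius from Corrupted Corrections, to Within One Edit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A correction query asks an Oracle for a string of the target language that is nearest to the query in edit distance. Balls of strings can be identified from exact corrections. We study an Oracle who may corrupt every answer with k edit operations of her choice, so that even membership is unreliable. For every fixed alphabet of at least two letters, we give a constant c > 0 and a deterministic polynomial-time Learner with the following guarantee. For all but a fraction O(1/n) of the centres of length n, every radius r ≤ cn and every k ≤ cr/log n, it finds the centre to within **one** edit operation. The error thus does not grow with the noise, which may be of order n/log n. One edit is optimal as soon as k ≥ 1. The bound on k is optimal up to the logarithm, and some bound on the radius is necessary. The proof uses queries with two very different sets of corrections, between which a change of one or two letters decides.

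**Keywords:** Grammatical Inference, Correction Queries, Adversarial Noise, Edit Distance, Balls of Strings.

## 1 Introduction

What can you learn from a proofreader who cannot type? She always sees the best way to repair your text, but every page that she returns contains a thousand new misprints. If the misprints are random, you may ask again and compare. If she places them on purpose, you would expect to stay about a thousand letters away from the truth. We show that you can often come within one letter.

The question comes from query learning [1]. Becerra-Bonache, de la Higuera, Janodet and Tantini [2] replaced equivalence queries by correction queries, and proved that a ball of strings is identified with a linear number of them. Their intended Oracle was a fallible expert. However, their proofs assume exact answers, and their evidence for robustness consists of experiments on random centres, with an Oracle who never errs on membership. They left learning from an imperfect Oracle open.

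Related work concerns Oracles who return numbers. Hu, Li, Woodruff, Zhang and Zhang [3, 4] recover a string from linearly many exact edit distances. For subset sums of n bits, Dinur and Nissim [5] showed that an adversarial error o(√n) still permits approximate reconstruction. Noisy distances have two obvious limits. With error k, they cannot separate strings that are k edits apart. And when k is well above √(n log n), concentration of measure lets the Oracle answer polynomially many queries without revealing anything about a random string.

A corrupted correction escapes both limits. We allow each answer to be any string within k edits of an exact correction. For almost every centre of length n, every r ≤ cn and every k ≤ cr/log n, we recover the centre to within one edit (Theorem 2).

The reason is that correcting is unstable. We build queries, called forks, that can be aligned with the centre in two nearly equally good ways. In the first, a correction must essentially delete or replace letters in the left half of the centre, or insert letters in the right half. In the second, the halves are exchanged. The Oracle has to perform r operations of the better kind, and k ≪ r misprints cannot conceal which kind it was. So she tells us which of two large numbers is smaller, even when they differ by 1.

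Sect. 2 collects the properties of random strings that we need. Sect. 3 defines the model and shows its limits. Sect. 4 analyses forks, and Sect. 5 uses them to recover the centre. Sect. 6 concludes.

## 2 On Alignments and Typical Strings

The alphabet Σ = {a₁, …, a_q} is fixed, with q ≥ 2. We write λ for the empty string, |x|_a for the number of letters a in x, and d for the edit distance. The ball B_r(o) is {w : d(o,w) ≤ r}, and n = |o|. A *factor* is a contiguous substring.

An *alignment* of x with w pairs some of their letters, preserving order. A pair is a *match* if its letters are equal, and a substitution otherwise. Unpaired letters of x are deleted, and unpaired letters of w are inserted. The *cost* counts these three operations. We also define

loss = #substitutions + 2·#deletions,  coloss = #substitutions + 2·#insertions.

Then

cost = |w| − |x| + loss = |x| − |w| + coloss.  (1)

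Let loss(x,w) be the least loss of an alignment. It is 0 exactly when x is a subsequence of w, and loss(x,w) + loss(w,x) = 2d(x,w). Alignments of x with z and of z with w compose to an alignment of x with w, whose cost is at most the sum of their costs.

The loss is also the number of unmatched letters of x plus the number of deleted ones. So, with f_a(x) = 2|x| − |x|_a,

loss(x, a^m) ≥ f_a(x) − m, with equality if |x|_a ≤ m ≤ |x|.  (2)

**Constants.** Put γ = 10⁻³, ε = 10⁻⁷ and β = (q + 0.1)/(q + 1). We choose η, α, δ, 1/C and c in this order, each small enough in terms of q and the preceding ones. Let ℓ = C log n. Constants in O(·) depend on q only, n is large, and we ignore rounding.

A *self-matching* of o is a sequence of pairs of positions (i₁,j₁), …, (i_h,j_h), strictly increasing in both coordinates, such that the two letters of each pair are equal. A pair *moves* if i ≠ j. In the first coordinate, the self-matching *skips* i_h − i₁ + 1 − h positions, and likewise in the second.

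**Definition 1.** A string o of length n is *typical* if it and its reversal have the following properties.

- **(T1)** For every letter a and every factor x, | |x|_a − |x|/q | ≤ δ·max(|x|, ℓ).
- **(T2)** For ℓ ≤ N ≤ n, a self-matching with at most N pairs that skips at most 30αN positions in each coordinate has at most ηN moving pairs.
- **(T3)** If all h pairs of a self-matching move, and it skips at most 10αn positions in the first coordinate, then j_h − j₁ + 1 ≥ q(h − 2ηn).
- **(T4)** Insert at most αn letters into the suffix of length (1 − β + α)n, and erase at most 10αn letters from the suffix of length βn. The first string is always a subsequence of the second.

Property (T2) is a variant of the self-matching property of Haeupler and Shahrasbi [6]. It implies that no factor longer than ηℓ occurs twice.

**Lemma 1.** *All but a fraction O(1/n) of the strings of length n are typical.*

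*Proof.* Draw o uniformly, and extend it on both sides by independent uniform letters. (T1) follows from Hoeffding's inequality and a union bound.

(T2) For each N there are at most n³2^{ηN/2} sequences of pairs to consider, since α is small. An increasing map has no cycle other than a fixed point. So the moving pairs form disjoint paths, and h of them hold with probability q^{−h}. A union bound concludes.

(T3) Put E = 10αn. Between any pair and any later one, the offset j − i decreases by at most E. Cut the sequence after the last offset below −E and before the first offset above E. The first part has only negative offsets and the third only positive ones. The middle part skips at most 3E positions in each coordinate, so it has at most ηn pairs by (T2).

Renumber the third part from 1, and fix its positions i₁, i₂, … and j₁. Put j′₀ = j₁ − 1, and let j′_t be the first position after max(j′_{t−1}, i_t) that carries the letter at position i_t. By induction j′_t ≤ j_t. Each search examines letters that have not yet been exposed, so the search lengths are independent geometric variables of mean q. Their sum falls ηn/2 below its mean with probability at most 2^{−bn}, where b > 0 depends on q and η only. For small α, this beats the number of choices of positions.

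The first part is symmetric. Adding the spans of the two parts gives at least q(h − ηn) − ηn.

(T4) Fix the insertions and the erased positions. Embed the first string greedily from right to left, into the non-erased positions below n. Each letter sought is either an inserted one or lies at a position already reached. So the numbers of non-erased positions examined are again independent and geometric. Their sum has mean at most q(1 − β + 2α)n = (β − 0.1 + 2qα)n. At least (β − 10α)n − 1 positions are available, and the same union bound applies. □

## 3 Learning Balls from Corrupted Corrections

A *correction* of w is a string of B_r(o) nearest to w. If w is in the ball, its correction is w, which stands for the answer YES. We use two results from the paper of Becerra-Bonache et al. [2].

- If w ∉ B_r(o), its corrections are exactly the strings z with d(o,z) = r and d(z,w) = d(o,w) − r.
- Exact corrections allow B_r(o) to be identified in time polynomial in n + r.

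**Definition 2.** An Oracle is *k-noisy* for B_r(o) if each of her answers is within edit distance k of some correction of the query. She may choose both the correction and the edits adversarially and adaptively.

We first show what cannot be expected. Part (c) combines a standard concentration argument with a known fact on short subsequences [7, 8], whose proof we recall.

**Theorem 1.** *There is c₀ > 0 such that the following statements hold for k ≥ 1.*

*(a) For all r, all strings v and all letters a, b, some Oracle is k-noisy for both B_r(av) and B_r(bv). So no deterministic Learner can guarantee the exact centre for more than a fraction 1/q of the centres.*

*(b) Let k ≥ 2r, let h = min(n, ⌊k/2⌋), and let o be uniform. Against a suitable k-noisy Oracle, any Learner comes within c₀h edits of o with probability at most 2^{−c₀h}.*

*(c) Let r ≥ (n+1)^q + n, and let o be uniform. Against a suitable k-noisy Oracle, any Learner making Q queries comes within c₀n edits of o with probability at most 2^{−c₀n} + 2Q·exp(−k²/2n).*

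*Proof.* (a) It suffices to find, for each w, corrections for the two balls that are at most one edit apart. If d(av,w) ≠ d(bv,w), a shortest path from one centre to w passes through the other centre. We take both corrections on this path.

Otherwise, choose factorisations w = w₁w₂ = w′₁w′₂ that minimise d(a,w₁) + d(v,w₂) and d(b,w′₁) + d(v,w′₂). By symmetry, assume that w₁ is a prefix of w′₁. If a occurs in w₁, then d(a,w′₁) ≤ d(b,w′₁). If not, then d(b,w₁) ≤ d(a,w₁). So one factorisation, which we now call w₁w₂, is optimal for both centres, and d(a,w₁) = d(b,w₁).

Rewrite v into w₂ in the same way in both centres. The string w₁ contains both of a and b, or neither. So the paths from a and from b to w₁ can be made to merge after one step. The two resulting shortest paths stay within one edit of each other.

(b) The Oracle always returns o without its last h letters. Every correction is within r of o, so she is k-noisy. Removing a common prefix does not change the edit distance. Hence the endings for which a given output succeeds are within 2c₀h of each other. For small c₀, they form a fraction at most 2^{−c₀h} of Σ^h.

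(c) Every w has a subsequence w° of length less than (n+1)^q that has the same subsequences of length at most n. To see this, cut w greedily into shortest factors containing every letter. If there are at least n of them, keep one copy of each letter in n of them. Otherwise w consists of at most n factors that each miss a letter, separated by single letters, and we use induction on q. For one letter, keep at most n copies.

Fix a chain of single insertions from w° to w, and let w[i] be its member of length min(i, |w|). Every member z has the same value μ = loss(o,z), and μ ≤ 2n. By (1), w[n + r − μ] is a correction of w.

Let μ̄ be the rounded mean of μ over o. The Oracle returns w[n + r − μ̄] if |μ − μ̄| ≤ k, and an exact correction otherwise. By McDiarmid's inequality [9], the second case has probability at most 2exp(−k²/2n) for each w. Now run the Learner on the answers w[n + r − μ̄], which do not depend on o. Take a union bound over its Q queries, and count as in (b). □

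## 4 Queries with Two Readings

From now on o is typical, k ≤ cr/log n, and

(log n)/(3c) ≤ r ≤ cn.

Put κ = r/1000. Both k and ℓ are tiny fractions of κ. Smaller radii are treated in the proof of Theorem 2.

### 4.1 Tracks and forks

Let y⁻ be the answer to λ, and let y⁺ be the answer to (a₁⋯a_q)^{2|y⁻|}. The second query contains o as a subsequence. So the corrections of these two queries have lengths n − r and n + r. The Learner sets

n̂ = (|y⁺| + |y⁻|)/2,  r̂ = (|y⁺| − |y⁻|)/2,

which are within k of n and r. It uses them in place of n and r below. This moves positions by O(k), which all our margins absorb.

Both answers are within r + k of o. By (1), an optimal alignment of o with y⁻ has coloss at most 2k, and one with y⁺ has loss at most 2k.

A *track* is a string together with a fixed alignment of o with it, of cost at most 20r. The Learner does not know this alignment. The *source* of a matched letter of the track is the position of o with which it is matched.

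**Definition 3.** A *fork* is a string w = ps built from a letter a, a left track y and a right track y′ as follows. Let m = 0.75αn.

- Take the prefix of y of length βn. Choose two factors of length αn, called *gaps*, at least εn apart. Both lie in the first 0.51n letters, and the first lies in the first γn letters. Replace one of them by the run a^m. Replace the other by a run a^{m′}, called the *knob*, where 0.7αn ≤ m′ ≤ 0.8αn. Finally insert at most κ *extra letters* outside the knob. This gives p.
- Take the suffix of y′ of length βn. Replace one gap of length 2αn, lying in its last γn letters, by a^{2m}. This gives s.

Letters of the runs and extra letters have no source. In an alignment of o with w, a match is *true* if it joins a letter of w to its source.

An alignment of a string x with w comes with a factorisation x = x₁x₂, where x₁ is aligned with p and x₂ with s. Call it *left* if |x₁| > |x|/2, and *right* otherwise. Let d_L(x,w) and d_R(x,w) be the least costs of the two kinds. The *balance*

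X_x(w) = d_L(x,w) − d_R(x,w)

is computable from x and w by dynamic programming. Let L and R be the least losses of the two kinds for x = o, so that X_o(w) = L − R.

The *left reference alignment* follows the track y along p. In each gap it uses (2), and it inserts the extra letters. It then embeds the rest of o in s without loss, by (T4). The *right reference alignment* is symmetric. Put

G = (2 − 1/q)αn − m ≥ 0.75αn.

By (T1) and (2), the two reference alignments have losses 2G − (m′ − m) ± O(δn) and 2G ± O(δn). Call an alignment of o with w *cheap* if its loss is at most 2G + αn/5.

**Lemma 2.** *Let w be a fork.*

*(i) A cheap alignment either truly matches in p all but 2ηn of the first 0.59n letters of o, or truly matches in s all but 2ηn of the last 0.59n letters.*

*(ii) L = 2G − (m′ − m) ± O(δn) and R = 2G ± O(δn). An optimal right alignment has loss O(δn) on p.*

*(iii) In an optimal left alignment, each run of p faces a factor of o whose ends are within O(δn) of the ends of its gap. Here a run is taken with the extra letters inside it and any chosen extra letters adjacent to it.*

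*Proof.* We first compute the price of crossing a gap. Take a true match in p, and divide the prefix of p ending there into runs and copied parts.

If a run a^h faces a factor of length αn + e, then (T1) and the count behind (2) bound its loss below by

(2 − 1/q)(αn + e) − h − O(δn).

Suppose that the j-th copied part faces a factor that is e_j letters longer than itself, with loss μ_j. Then μ_j ≥ 2·max(e_j, 0). Since the last match is true, all the numbers e and e_j add up to O(r) in absolute value. So the loss on this prefix is at least

Σ_runs [(2 − 1/q)αn − h] + Σ_j [μ_j − (2 − 1/q)e_j] − O(δn).  (3)

Each term of the second sum is at least max(μ_j, |e_j|)/(2q). A symmetric bound holds for the suffix of s that starts at a true match. In particular, a true match before the run of s forces a loss of 2G − O(δn) on s.

(i) A true match after the first run of p, together with one before the run of s, forces a loss of 3G − 0.05αn − O(δn). So a cheap alignment lacks one of the two. Suppose that it has no true match before the run of s. The other case is the mirror image.

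Let i be the last position of o truly matched in p, or 0 if there is none. At most 10αn letters of o are unmatched or matched with a letter that has no source. Between positions i and (1 − γ)n − O(r), the other letters give two self-matchings in which all pairs move, one for p and one for s. Their sources lie in intervals of lengths βn − i + O(r) and βn + O(r). By (T3),

n − i ≤ (βn − i)/q + βn/q + γn + 5ηn.

Since (q − 2β)/(q − 1) ≥ 0.6, this gives i ≥ 0.59n.

The matches up to position i give a self-matching with at least i − 10αn pairs, whose coordinates are all at most i. By (T2), at most ηn of these pairs move. This proves (i).

(ii) and (iii). Optimal alignments of both kinds are cheap. By (i), the bound (3) and its mirror image apply across all the relevant gaps. Comparing them with the reference alignments gives (ii).

For an optimal left alignment, the comparison also gives μ_j = O(δn) and |e_j| = O(δn) for each copied part. The first copied part starts where o starts. The other two contain true matches, by (i). So the ends of each part are within O(δn) of their nominal positions. □

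### 4.2 The Oracle must choose

Call a pair of tracks (y, y′) *quiet* if there is t ∈ [0.52n, 0.53n] such that:

- up to position t + εn of o, the track y has coloss at most κ and y′ has loss at most κ;
- from position t − εn on, y has loss at most κ and y′ has coloss at most κ;
- the two tracks have at most 1.01r deletions in total.

The Learner can list 10⁴ pairs of tracks, one of which is quiet. Let t range over values 10εn apart. Let y be y⁻ up to position t + 2εn, followed by y⁺ from position t + 2εn − 10r. Let y′ be y⁺ up to position t − 2εn + 10r, followed by y⁻ from position t − 2εn. The repeated letters of y⁺ count as insertions. The total loss of y⁻ is at most 2(r + k). So for some t, its loss within 3εn of t is at most κ/2, and that pair is quiet.

Let z̃ be the answer to a fork w. The *verdict* is "left" if X_z̃(w) < −κ/2, and "right" if X_z̃(w) > κ/2. Otherwise there is no verdict.

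**Lemma 3.** *The verdict "left" implies X_o(w) ≤ 0, and the verdict "right" implies X_o(w) ≥ 0. If the tracks are quiet, there is always a verdict.*

*Proof.* We first check that d_L(·,w) and d_R(·,w) are 1-Lipschitz on the strings within 2r of o. Take such a string x. Composing with the reference alignment shows that an optimal left alignment of x, carried over to o, is cheap. By Lemma 2(i), it therefore gives p at least 0.57n letters. It remains left when carried over to any other string within 2r of o. The right case is the same.

The fork is longer than n + r, so it lies outside the ball. Let z be a correction with d(z,z̃) ≤ k. If the verdict is "left", then X_z(w) < 0. Hence

d_L(o,w) ≤ r + d_L(z,w) = r + d(z,w) = d(o,w),

which means X_o(w) ≤ 0. The other verdict is symmetric.

Now suppose that the tracks are quiet and that there is no verdict. Then |X_z(w)| ≤ κ. Fix an optimal alignment of o with z. It has exactly r operations, which we call the *Oracle's operations*. Following it by an optimal left alignment of z with w rewrites o into w in at most d(o,w) + κ steps.

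The composed alignment is cheap and left. So it has true matches between the two gaps, in [t − εn, t), and in (t, t + εn]. Each of them cuts o, z and w simultaneously, and the left reference alignment passes through it too. On any set of the resulting pieces, the rewriting costs at most κ more than the reference alignment. Otherwise an exchange would give a cost below d(o,w).

*After t.* Cut at the true match in [t − εn, t). From there on, the reference alignment has loss at most κ. By (1), applied to both stages of the rewriting, the Oracle makes at most 2κ substitutions and deletions after t.

*Before t.* Cut at the other two true matches. Each of the first two pieces rewrites a factor x of o into a string v₁Γv₂, where Γ is a run with its extra letters. Let M be the length of a longest common subsequence of these two strings. If the Oracle makes I insertions in the piece, the rewriting costs at least I + |x| − M.

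Let x′ be x without its first |v₁| and its last |v₂| letters. Discard the first |v₁| and the last |v₂| matches of a common subsequence. The remaining matches join x′ to Γ. Therefore

M ≤ |v₁| + |v₂| + |x′|_a + (number of extra letters in Γ).

The reference alignment costs |x| minus its matches plus its insertions. It matches every a in the factor x″ that it assigns to Γ. It also matches every letter of v₁ and v₂, apart from the extra letters and those counted by the coloss of y. If it makes D deletions along v₁ and v₂, then x′ extends beyond x″ by at most D letters in all. So (T1) gives

|x′|_a − |x″|_a ≤ 0.51D + 2δℓ.

Summing over the two pieces, the Oracle makes at most 0.51D_y + 6κ insertions before t, where D_y is the number of deletions of the track y.

The same argument with a right alignment bounds her substitutions and deletions before t by 2κ. It bounds her insertions after t by 0.51D_{y′} + 6κ. All her operations have now been counted, so

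r ≤ 0.51·1.01r + 16κ < r,

a contradiction. □

**Lemma 4.** *Let w be a fork with m′ = m. With O(log n) queries, the Learner either meets an answer without a verdict, or obtains a number X̂(w) ∈ {X_o(w), X_o(w) + 1}.*

*Proof.* Vary the length m′ of the knob. By Lemma 2(iii) and (T1), in an optimal left alignment the knob faces a factor x with |x|_a < m′ < |x|. By (2), adding a letter to the knob lowers L by at least 1, and removing one raises L by at most 1. This holds for every m′, so each added letter lowers L by exactly 1.

By Lemma 2(ii) and (T1), in an optimal right alignment the knob faces only O(δn) letters. So some of its letters are unpaired, and R does not depend on m′.

Thus the balance at m′ is X_o(w) − (m′ − m). By Lemma 2(ii), it is positive at 0.7αn and negative at 0.8αn. Binary search finds m′ with verdict "right" at m′ − 1 and "left" at m′. By Lemma 3, X̂(w) = m′ − m has the required property. □

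We call this *measuring* w. The error of a measurement no longer depends on k.

## 5 Recovering the Centre

We use measurements to test short factors, assemble these factors into a list of candidates, and finally compare the candidates.

### 5.1 Testing short factors

For a string H and a letter a, define the *defect*

def_a(H) = min (coloss + |x|_a − |H|_a),

where the minimum is over all factors x of o and all alignments of x with H. Each operation contributes a nonnegative integer to this expression, and each insertion contributes at least 1. Factors of o have defect 0. By (1), every factor x of o satisfies

loss(x,H) ≥ f_a(x) − f_a(H) + def_a(H).  (4)

We place *probes* H₁, H₂, H₃, each of length ℓ or empty, inside the run a^m of a fork. A constant run after a probe is also used in [4], where the answers are exact. We replace a^m by

Γ·(a₁⋯a_q)^u,  where Γ = a^{m₀} H₁ a^{m₁} H₂ a^{m₂} H₃ a^{m₃} and m₀ + m₁ + m₂ + m₃ = m.

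Here 1 ≤ u ≤ U = κ/(4q), so there are fewer than κ extra letters. The last factor is there to make the probes invisible to the right alignment.

A *setting* consists of one of the 10⁴ pairs of tracks, a letter a, and the position of this gap, which is a multiple of αn/4 in [0, n/2]. The other gaps are placed in any fixed permitted way. We also use all the mirror-image settings, obtained by reversing the queries and the answers. There are O(1/α) settings in all.

In a given setting, write w(Γ,u) for the fork with m′ = m, and L(Γ,u) and R(Γ,u) for its two losses. Call u *good* if R(Γ,u) = R(a^m,u) for every Γ in every setting.

**Lemma 5.** *More than half of the values of u are good.*

*Proof.* Fix a setting, and put ρ(u) = R(a^m,u) for u ≤ U + 10ℓ. Adding letters to p cannot increase a loss. So ρ is nonincreasing, and R(Γ,u) ≤ ρ(u).

We claim that ρ(u + 10ℓ) ≤ R(Γ,u). Let x face Γ in an optimal right alignment. The loss there is at least |x| − |x|_a − 3ℓ. So |x| ≤ m, by Lemma 2(ii) and (T1). Embed the last 10ℓ letters of x, or all of x if it is shorter, in 10ℓ new copies of a₁⋯a_q. Align the rest with a^m, losing 1 for each letter other than a. By (T1), any 10ℓ consecutive letters include at least 3ℓ letters other than a. So the loss has not increased, which proves the claim.

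Next, ρ decreases by at most 2k in total. Indeed, an optimal right alignment has a true match near position 0.45n, where the right track copies y⁺. For any other value of u, replace everything before that match by the reference alignment. This part has loss at most 2k.

Hence ρ(u) = ρ(u + 10ℓ) for all but 20kℓ ≤ 20cCr values of u. For each such u, every Γ has R(Γ,u) = ρ(u). Summed over the settings, the exceptions number less than U/2 when c is small. □

Given u, the Learner *accepts* (H₁,H₂,H₃) for the letter a if, in some setting with this letter and for some m₀, …, m₃, both of the following measurements succeed and

X̂(w(Γ,u)) + Σ_i f_a(H_i) ≤ X̂(w(a^m,u)) + 1.

There are polynomially many triples and polynomially many choices, so it can try them all.

**Lemma 6.** *Let u be good. A triple accepted for a satisfies Σ_i def_a(H_i) ≤ 2. If H₁, H₂, H₃ occur in this order, without overlap, in a factor of o of length at most αn/3, then the triple is accepted for every letter.*

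*Proof.* In an optimal left alignment, Γ faces a factor x with |x|_a ≤ m ≤ |x|, by Lemma 2(iii). By (2) and (4), its loss there is at least

f_a(x) − m − Σ f_a(H_i) + Σ def_a(H_i),

while a^m would lose exactly f_a(x) − m. Hence

L(Γ,u) + Σ f_a(H_i) ≥ L(a^m,u) + Σ def_a(H_i).

The two values of R are equal, and each measurement errs by 0 or +1. This gives the first statement.

For the second, choose a quiet pair of tracks. By mirror symmetry, assume that the factor starts in the first half of o. Choose a gap that contains it with a margin of αn/8 on both sides. If the factor is too near the beginning for this, take the gap at position 0, which needs no left margin.

By Lemma 2(iii), in an optimal left alignment with w(a^m,u), the run faces a factor x₀H₁x₁H₂x₂H₃x₃. By (T1), Σ|x_i|_a ≤ m ≤ Σ|x_i|. Choose each m_i between |x_i|_a and |x_i|, with sum m. Then (2) gives L(Γ,u) + Σ f_a(H_i) ≤ L(a^m,u), and the triple is accepted. □

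The defect for one letter ignores some errors, but the defects for all the letters together do not.

**Lemma 7.** *Let |H| = ℓ, and suppose that def_a(H) ≤ 2 for every a. Then the middle half of H is within Σ_a def_a(H) edits of a factor of o.*

*Proof.* For each a, take a factor x_a and an alignment that attain the defect. It has at most two insertions, so |x_a| ≥ ℓ − 2. Also |H|_a ≥ |x_a|_a − 2. By (T1), every letter occurs at least ℓ/q − O(δℓ) times in H, and therefore at most ℓ/q + O(δℓ) times. It follows that |x_a| ≤ ℓ + O(δℓ) and that the coloss is O(δℓ). So each of the q alignments costs O(δℓ).

Any two of them compose to a self-matching that skips O(δℓ) positions. By (T2), all but O(ηℓ) letters of H are matched with the same position of o in all q alignments. Take such a letter in the first quarter of H and another in the last quarter. Let H′ and x′ be the parts of H and o between them.

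Let φ_a be the coloss of the alignment for a on this part. All contributions to the defect are nonnegative, so

φ_a + |x′|_a − |H′|_a ≤ def_a(H).

Summing over a gives Σ_a φ_a + |x′| − |H′| ≤ Σ_a def_a(H). By (1), the left side is at least d(x′,H′). Finally, H′ contains the middle half of H. □

### 5.2 Assembling the candidates

Given u, call a string Y of length at most 2n *valid* if the following holds. Whenever at most three factors of length ℓ lie without overlap in a stretch of Y of length αn/4, they are accepted, in their order, for every letter. Missing probes are taken to be empty.

Prefixes of valid strings are valid. So the valid strings can be listed letter by letter, in time polynomial in n and in their number. The next proof uses the usual overlap argument of sequence assembly, as for instance in [10].

**Lemma 8.** *Let u be good. There are polynomially many valid strings. Those whose length is within 3ℓ of the maximum include o, and are all within 10ℓ edits of o.*

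*Proof.* By Lemma 6, o is valid. Let Y be valid, with |Y| ≥ 2ℓ. Consider its factors of length ℓ that start at multiples of ℓ/4. They form four families, each without overlaps. Within one family and one stretch of length αn/4, Lemma 6 shows that the defects for each letter add up to at most 2. So all the defects of all these factors add up to O(1/α).

By Lemma 7, each middle half has an alignment with a factor of o. Each of these alignments costs at most 2q, and their total cost is O(1/α). Consecutive middle halves overlap in ℓ/4 letters. The overlap contains a piece longer than ηℓ on which neither alignment makes an operation. By (T2), both send this piece to the same place in o, so we can pass from one alignment to the next.

Hence Y, without ℓ letters at each end, is within O(1/α) edits of a factor of o. There are polynomially many such strings, and they have length at most n + 3ℓ. If |Y| ≥ n − 3ℓ, the factor misses at most 6ℓ letters of o, so d(Y,o) ≤ 10ℓ. □

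Let 𝓛_u be the list of these longest valid strings. If the enumeration exceeds the polynomial bound of Lemma 8, the Learner stops it and sets 𝓛_u = ∅. A *candidate* is a string that belongs to more than half of the lists. By Lemmas 5 and 8, o is a candidate, and every candidate is within 10ℓ of o.

### 5.3 Comparing the candidates

Any two candidates form a quiet pair of tracks, because ℓ is much smaller than κ. For j = 0, …, 9, let *zone j* consist of the positions whose distance from the nearer end of the string lies between 10jεn and 10(j+1)εn. Let W_j(y,y′) be the fork with tracks y and y′, with m′ = m and no extra letters, whose gaps are placed as follows. The gaps of p start (10j+3)εn and (10j+6)εn letters from the left end. The gap of s lies (10j+5)εn letters from the right end.

**Lemma 9.** *If v is a candidate with d(o,v) ≥ 2, then one of the forks W_j(o,v), W_j(v,o) satisfies |X_v − X_o| ≥ 2.*

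*Proof.* Fix an optimal alignment of o with v, of cost D. Choose a zone j that contains e ≤ D/10 of its operations. Put W = W_j(o,v) and W′ = W_j(v,o), and define

Δ_L = d_L(v,W) + d_L(o,W′) − d_L(o,W) − d_L(v,W′),

Δ_R = d_R(o,W) + d_R(v,W′) − d_R(v,W) − d_R(o,W′).

The length terms of (1) cancel in these expressions, so we may compute with losses.

Take optimal left alignments of v with W and of o with W′. Lemma 2(i) applies to the second, and to the first after it is carried over to o. So all but O(ηn) of the first 0.59n letters of o have three properties:

- the letter is matched with a letter of v;
- the first alignment matches that letter of v with the copy in p of the letter of o;
- the second alignment matches the letter of o with the copy in p of the letter of v.

Cut at three such letters: two inside the zone that enclose both gaps of p, and one near 0.55n. This gives corresponding pieces o_i and v_i.

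On a piece without a gap, before the last cut, the two alignments together lose at least loss(v_i,o_i) + loss(o_i,v_i) = 2d(o_i,v_i). On such a piece, o can be aligned with W, and v with W′, without loss. The same is possible after the last cut, by following p to its end and using (T4). On the piece that contains the gaps, exchanging o_i and v_i changes the sum of the two optimal costs by at most 2d(o_i,v_i).

So Δ_L is at least twice the number of operations before the last cut and outside the piece with the gaps, minus twice the number in that piece. The mirror statement holds for Δ_R, with a cut near 0.45n. The two ranges cover o. Therefore

Δ_L + Δ_R ≥ 2D − 4e ≥ 1.6D > 3.

But Δ_L + Δ_R = [X_v(W) − X_o(W)] − [X_v(W′) − X_o(W′)]. One of these two integers has absolute value at least 2. □

We can now state the algorithm.

**Algorithm 1.** Recovery of a ball from corrupted corrections.

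1. Obtain y⁻ and y⁺, and compute n̂ and r̂.
2. If r̂ < (log n̂)/(2c), run the algorithm of [2] for exact corrections and stop.
3. For each u ≤ U, determine the accepted triples and the list 𝓛_u.
4. Keep the strings that belong to more than half of the lists.
5. Measure W = W_j(y,y′) for every j and every ordered pair of these candidates. Discard each candidate v for which some X̂(W) is not in {X_v(W), X_v(W) + 1}.
6. Return a remaining candidate, together with r̂.

**Theorem 2.** *For every alphabet of at least two letters, there is c > 0 such that the following holds for every n ≥ 2 and all but a fraction O(1/n) of the centres o of length n. Let r ≤ cn and k ≤ cr/log n. Against any k-noisy Oracle for B_r(o), Algorithm 1 returns (ô, r̂) with*

*d(ô,o) ≤ 1 and |r̂ − r| ≤ k.*

*The algorithm is deterministic, is not given n, r or k, and uses a number of queries and an amount of time polynomial in n.*

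*Proof.* By decreasing c, we may assume that n is large, since otherwise r = k = 0 and the first answer is o. By Lemma 1, we may assume that o is typical.

If k ≥ 1, then r ≥ (log n)/c, and the test in step 2 fails. So when that test succeeds, the Oracle is exact and [2] applies. When it fails, r ≥ (log n)/(3c), and the standing assumptions of Sect. 4 hold.

By Lemmas 5 and 8, o is a candidate and all the candidates are within 10ℓ of it. By Lemmas 3 and 4, every measurement in step 5 succeeds and o is never discarded. By Lemma 9, every candidate at distance at least 2 from o is discarded. Each step makes polynomially many queries of length O(n) and takes polynomial time. □

## 6 Discussion and Conclusion

For almost every centre and every radius r ≤ cn, an adversary who makes up to cr/log n edits in every correction costs the Learner one edit of the centre. By Theorem 1(a), she can impose this loss with a single edit per answer. When r is proportional to n, the tolerated noise has order n/log n. For very large radii, by contrast, noise of order √(n log n) already defeats a polynomial Learner, by Theorem 1(c).

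The result depends on the kind of imperfection. Our Oracle finds a nearest string and then damages it. The experimental Oracle of [2] is exact on membership and returns strings of the ball that are only approximately nearest. Such a string need not be close to any exact correction, and Lemma 3 does not apply to it.

Several questions remain open.

- A factor log n separates Theorem 2 from Theorem 1(b). It comes from the length of the probes in Lemma 5.
- We prove no positive result for radii above cn, and we do not know where the change to the behaviour of Theorem 1(c) occurs.
- The theorem covers typical centres only. Highly repetitive centres need not give rise to forks.
- The constant c is tiny and the degree of the polynomial is large. A nearly linear number of queries would be needed before the method could be used with a human expert.
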